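# Optimal Sparsification of Decomposable $k$-Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many terms are needed to sparsify a sum $F=\sum_{i=1}^N f^i$ of non-negative $k$-submodular functions on $n$ elements, with no assumption on monotonicity or curvature. For ordinary submodular functions ($k=1$), roughly $n^2$ terms are known to suffice.

We show that a second label changes the exponent. For every $2\le k\le n^{1/36}$ and $n^{-1/2}\le\epsilon\le 1/84$, the optimal size of an $\epsilon$-sparsifier is $\Theta(n^3/\epsilon^2)$, with no logarithmic factors and no dependence on $k$. For bisubmodular functions ($k=2$) this size is achieved in polynomial time. The upper bound resembles the analysis of mini-batch submodular maximization: we estimate marginals instead of values, and charge each marginal only for its own union bound.

## 1 Introduction

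In many selection problems we must decide both which items to take and what role each one plays. A location may receive one of $k$ types of sensor, and a user of a social network may be seeded with one of $k$ topics [SGB12, OY15]. Diminishing returns in such problems is modeled by $k$-submodular functions [HK12].

Let $E$ be a ground set of size $n\ge2$. An *assignment* $x\in\{0,1,\dots,k\}^E$ gives each element a label, where $0$ means "not selected". Two assignments *conflict* at $v$ if they give $v$ distinct non-zero labels. The meet $x\sqcap y$ keeps the labels on which $x$ and $y$ agree and is $0$ elsewhere. The join $x\sqcup y$ is $0$ at conflicts and $\max(x_v,y_v)$ elsewhere. A function $f$ is *$k$-submodular* if $f(x\sqcap y)+f(x\sqcup y)\le f(x)+f(y)$ for all $x,y$. When $f\ge0$, this implies

$$\max\{f(x\sqcap y),\,f(x\sqcup y)\}\le f(x)+f(y).\tag{1}$$

**Decomposable $k$-submodular functions.** We study $F=\sum_{i=1}^N f^i$, where every $f^i$ is non-negative and $k$-submodular. An *$\epsilon$-sparsifier* is a reweighting $\hat F=\sum_i w_if^i$ with $w\ge0$ and $|\hat F(x)-F(x)|\le\epsilon F(x)$ for all $x$. Its *size* is the number of non-zero weights.

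We assume $f^i(\mathbf 0)=0$ without loss of generality. Otherwise, add a dummy element that $f^i$ ignores and lower the value of the all-zero assignment to $0$, which preserves the defining inequality.

**Example (Advertising).** A firm assigns one of $k$ campaigns, or none, to each of $n$ channels. Customer $i$ has a response function $f^i$, which need not be monotone because a badly matched campaign can drive the customer away. A sparsifier is a small weighted panel of customers that predicts the total response to every possible plan.

**Known sparsifiers.** Rafiey and Yoshida [RY22] introduced the problem for $k=1$. Kenneth and Krauthgamer [KK24] obtained size $O(n^3/\epsilon^2)$, where one factor of $n$ comes from a union bound over all sets. They conjectured that this factor is unnecessary, and Bao et al. [BCCHZ26] confirmed the conjecture up to a logarithmic factor.

For $k\ge2$, Kudla and Živný [KŽ23] treat monotone functions of bounded curvature, with a size bound involving a parameter that can be exponential in $n$. To our knowledge, no polynomial bound was known for general $k$-submodular functions, and no lower bound separated them from the case $k=1$.

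**Mini-batches and sparsifiers.** Our upper bound resembles the analysis of mini-batch greedy by Schwartzman [Sch24]. That analysis bounds the marginals of each step by scores fixed in advance, takes a union bound over the candidates of that step alone, and sums the resulting additive errors.

We apply similar accounting to a process that reveals an assignment in three steps. The first reveals a few heavy elements, the second reveals which elements are unselected, and the third reveals the remaining labels. Later steps have more possible outcomes but smaller marginals. The two effects balance, and $k$ disappears from the bound.

**Intuition.** The exponent changes because of conflicts. With two labels, three elements can act as a switch that activates a function of other elements. There is room for $\Omega(n^2)$ switches that can be turned on one at a time, and each of them can control an instance that needs $\Omega(n/\epsilon^2)$ terms.

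### 1.1 The sampling algorithm

All of our upper bounds use the standard importance sampler, with different scores $p_i$.

> **Algorithm 1:** Sample$(\alpha,\{p_i\})$
> 1. For every $i$, let $\alpha_i=\min\{1,\alpha p_i\}$.
> 2. Independently set $w_i=1/\alpha_i$ with probability $\alpha_i$, and $w_i=0$ otherwise.
> 3. Return $\hat F=\sum_i w_if^i$.

The expected size is at most $\alpha\sum_ip_i$. Throughout, $\epsilon\in(0,1)$, hidden constants are absolute, and w.h.p. means with probability at least $1-1/n$. By Markov's inequality, a sampler that succeeds w.h.p. shows that a sparsifier of at most four times the expected size exists.

**Theoretical results.** Table 1 summarizes the bounds.

| Labels | Upper bound | Lower bound |
|---|---|---|
| $k=1$ | $\widetilde O(n^2/\epsilon^2)$ [BCCHZ26] | $\Omega(n^2/\epsilon)$ [OST23] |
| **Ours:** $2\le k\le n^{1/36}$ | $O(n^3/\epsilon^2)$ | $\Omega(n^3/\epsilon^2)$ |
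| **Ours:** $2\le k\le\sqrt n$ | $O(n^3\log k/\epsilon^2)$ | $\Omega(n^3/\epsilon^2)$ |
| **Ours:** every $k\ge2$ | $O(n^3k\log k/\epsilon^2)$ | $\Omega(n^2(n+k)/\epsilon^2)$ |

*Table 1: Sparsifier size for sums of arbitrary non-negative $k$-submodular functions.*

**Theorem 1.** *For every $k\ge2$ there are scores $p_i$ with the following guarantee. For any set $\mathcal X$ of assignments fixed before sampling, Algorithm 1 with a suitable $\alpha$ has expected size $O(n^2k\log(n|\mathcal X|)/\epsilon^2)$, and w.h.p. $|\hat F-F|\le\epsilon F$ on $\mathcal X$. In particular, $F$ has an $\epsilon$-sparsifier of size $O(n^3k\log k/\epsilon^2)$.*

*The scores are computed from $n^2k$ minimizations of $F$, each with at most two coordinates fixed, and $Nn^2k$ further evaluations of terms.*

Fixing coordinates preserves $k$-submodularity. The construction therefore takes polynomial time for $k=2$ in the value oracle model [MF10], and for every $k$ when the terms have bounded arity [TŽ12]. Our main upper bound removes the dependence on $k$.

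**Theorem 2.** *Every decomposable $k$-submodular function has an $\epsilon$-sparsifier of size*

1. *$O(n^3/\epsilon^2)$, if $2\le k\le n^{1/36}$;*
2. *$O(n^3\log k/\epsilon^2)$, if $2\le k\le\sqrt n$.*

**Theorem 3.** *Let $k\ge2$ and $n^{-1/2}\le\epsilon\le1/84$. There is a decomposable $k$-submodular function, each of whose terms depends on at most five elements, for which every $\epsilon$-sparsifier has size $\Omega(n^2(n+k)/\epsilon^2)$.*

Theorems 1 and 3 also separate mini-batches from sparsifiers unconditionally. For $k=2$, a fresh batch of $O(n^2\log n/\epsilon^2)$ terms answers polynomially many value queries to within a factor $1\pm\epsilon$. A sparsifier may have to be larger by a factor of $\Omega(n/\log n)$.

### 1.2 Related work

**Importance sampling.** Sampling terms by their largest relative contribution is the sensitivity framework of Langberg and Schulman [LS10]. Theorem 1 adapts the pairwise minimum-cut scores of [KK24] to assignments. Our main contributions are Theorems 2 and 3.

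**Chaining.** Splitting a value into increments with separate union bounds is a form of chaining. Chaining has been used to sparsify directed hypergraphs [OST23] and sums of norms and symmetric submodular functions [JLLS23]. We do not use the results of [BCCHZ26], and we claim no novelty for the specializations of our lemmas to $k=1$. The new difficulty is that a join erases conflicting labels, so assignments cannot be merged freely.

**Optimal design.** The reference measure in Section 3 maximizes a sum of logarithms. We use its optimality condition as in the equivalence theorem of Kiefer and Wolfowitz [KW60].

## 2 Analysis of the sampling algorithm

We use the same form of the Chernoff bound as [Sch24].

**Theorem 4 (Chernoff bound).** *Let $Y$ be a sum of independent random variables with values in $[0,a]$. For $\eta\in[0,1]$ and $\mu\ge\mathbb E Y$, we have $\mathbb P(|Y-\mathbb EY|\ge\eta\mu)\le2\exp(-\eta^2\mu/3a)$.*

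The next lemma carries out the step-by-step accounting.

**Lemma 5.** *Let $G\ge F$, and let $\mathcal X$ be a set of assignments. Suppose that for all $x\in\mathcal X$ and all $i$,*

$$f^i(x)=\sum_{j=1}^J\Delta^i_j(x),\qquad 0\le\Delta_j^i(x)\le r_j\,p_i\,G(x).$$

*Suppose also that the vector $(\Delta_j^i(x))_{i\le N}$ takes at most $e^{h_j}$ values as $x$ ranges over $\mathcal X$. If $\eta_j\in(0,1]$ and $\alpha\ge3\eta_j^{-2}r_j(h_j+\ln(2Jn))$ for every $j$, then w.h.p. $|\hat F(x)-F(x)|\le G(x)\sum_j\eta_j$ for all $x\in\mathcal X$.*

*Proof.* Fix $j$ and one value $(\Delta^i)_i$ of the vector. Let $\mu$ be the smallest $G(x)$ among the $x\in\mathcal X$ that produce it. Then $\sum_i\Delta^i\le\mu$ and $\Delta^i\le r_jp_i\mu$.

If $\mu=0$ there is no error. Terms with $\alpha_i\in\{0,1\}$ contribute no error either. Every other term has $\mathbb Ew_i=1$ and $w_i\Delta^i\le r_j\mu/\alpha$. By Theorem 4,

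$$\mathbb P\Big(\Big|\sum_i(w_i-1)\Delta^i\Big|>\eta_j\mu\Big)\le2\exp\Big(-\frac{\eta_j^2\alpha}{3r_j}\Big)\le\frac{e^{-h_j}}{Jn}.$$

Take a union bound over all values and all $j$, and sum the errors. ∎

**Proof of Theorem 1.** For $u\in E$ and $a\in[k]$, let $y^{u,a}$ minimize $F(z)$ subject to $z_u=a$. For $v\ne u$, let $y^{u,a,v}$ minimize $F(z)$ subject to $z_u=a$ and $z_v=0$. This is a list of $n^2k$ *witnesses*. Set $p_i=\sum_y f^i(y)/F(y)$, summing over the list, with $0/0=0$. Then $\sum_ip_i\le n^2k$.

Fix $x\neq\mathbf 0$ and an element $u$ with $a=x_u\ne0$. We have $F(y^{u,a})\le F(x)$. If $y^{u,a}_v\notin\{0,x_v\}$, then $y^{u,a}\sqcap x$ has label $a$ at $u$ and $0$ at $v$, so (1) gives $F(y^{u,a,v})\le2F(x)$.

Take the meet of $y^{u,a}$ with all such $y^{u,a,v}$. The result has label $x_u$ at $u$, and a label in $\{0,x_v\}$ at every $v$. The join of these results over all selected $u$ is $x$.

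Each witness is used at most once, and each one used has $F(y)\le2F(x)$. By (1), $f^i(x)\le2p_iF(x)$. Now apply Lemma 5 with $J=1$, $G=F$, $r_1=2$, $\eta_1=\epsilon$ and $h_1=\ln|\mathcal X|\le n\ln(k+1)$. ∎

## 3 Removing the dependence on $k$

Assume $2\le k\le\sqrt n$ and $F\not\equiv0$. Let $G=F+\delta$, where $\delta$ is the smallest positive value of $F$. Then $G$ is positive and $k$-submodular. It suffices to achieve error $\epsilon G/2$, because $G\le2F$ wherever $F>0$, and $\hat F=0$ wherever $F=0$.

**A reference measure.** A *pattern* is a tuple $c=(u,a,v,b)$ with $u\ne v$, $a\in[k]$ and $b\in\{0,\dots,k\}$. An assignment $z$ *matches* $c$ if $z_u=a$ and $z_v=b$. There are $m\le2n^2k^2$ patterns.

For a non-negative measure $\nu$ on assignments, let $\pi(c)$ be the mass of the assignments matching $c$. Choose $\nu$ to maximize $\sum_c\ln\pi(c)$ over the compact set where $\sum_z\nu(z)G(z)=1$. At the maximum every $\pi(c)$ is positive. Define

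$$L_i=\sum_z\nu(z)f^i(z),\qquad\text{so that}\quad\sum_iL_i\le1.$$

Fix an assignment $x\ne\mathbf 0$ with support $X$, and let $Z=E\setminus X$. For $u\in X$ and $v\neq u$, write $\pi_{uv}=\pi(u,x_u,v,x_v)$. Moving $\nu$ toward a point mass of weight $1/G(x)$ at $x$ cannot increase the objective. Differentiating in this direction gives

$$\sum_{u\in X}\sum_{v\ne u}\frac1{\pi_{uv}}\le m\,G(x).\tag{2}$$

**Partially revealed assignments.** Fix a term $f=f^i$ and write $L=L_i$. Say that $z$ *contains* $A\subseteq X$ if $z_u=x_u$ for all $u\in A$. Say that $z$ is *clean* on $B\subseteq E$ if $z_v\in\{0,x_v\}$ for all $v\in B$. Define

$$\lambda(A;B)=\min\{f(z): z\text{ contains }A\text{ and is clean on }B\}.$$

We omit braces around singletons. The function $\lambda$ is non-decreasing in both arguments. It also satisfies $\lambda(\emptyset;B)=0$, $\lambda(A;B)=\lambda(A;A\cup B)$ and $\lambda(X;Z)=f(x)$.

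Suppose $A_1\subseteq A_2\cup B_2$ and $A_2\subseteq A_1\cup B_1$. Then the minimizers for $(A_1;B_1)$ and $(A_2;B_2)$ have no conflict on $A_1\cup A_2$. Their join and meet show that

$$\lambda(A_1\cup A_2;B_1\cap B_2)+\lambda(A_1\cap A_2;B_1\cup B_2)\le\lambda(A_1;B_1)+\lambda(A_2;B_2).\tag{3}$$

In particular,

$$\lambda(A;B_1\cup B_2)\le\lambda(A;B_1)+\lambda(A;B_2),\tag{4}$$

$$\lambda(A_1\cup A_2;B)\le\lambda(A_1;B)+\lambda(A_2;B)\quad\text{if }A_1\cup A_2\subseteq B.\tag{5}$$

Every $z$ that agrees with $x$ at $u$ and $v$ has $f(z)\ge\lambda(u;v)$. Integrating against $\nu$, and then using (2), (4) and (5), we get

$$\lambda(u;v)\le L/\pi_{uv}\qquad\text{and}\qquad f(x)\le mL\,G(x).\tag{6}$$

We first show that conflicts can be removed using scores of total $O(n^2)$, although there are about $n^2k^2$ patterns.

**Lemma 6.** *There are $\tau_i\ge0$, independent of $x$, with $\sum_i\tau_i\le4n^2$ and the following property. For every $x$ and $i$ there are $\sigma_u,\sigma_{uv}\ge0$, indexed by distinct $u,v\in X$, such that*

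$$k\sum_u\sigma_u+\sum_{u\ne v}\sigma_{uv}\le3\tau_iG(x),\qquad\lambda(u;C)\le\sigma_u+\sum_{v\in C\setminus u}\sigma_{uv}\quad\text{for }u\in C\subseteq X.$$

*In particular, $\sum_{u\in X}\lambda(u;X)\le3\tau_iG(x)$.*

*Proof.* Let $z\ominus y$ be $z$ with its conflicts with $y$ set to $0$. We claim that

$$f(z\ominus y)\le f(z)+f(y).\tag{7}$$

Let $q=z\sqcup y$, so that $z\ominus y=z\sqcap q$. The meet and the join of $z\sqcup q$ and $y\sqcup q$ both equal $q$. Adding the $k$-submodular inequalities for the pairs $(z,q)$, $(y,q)$ and $(z\sqcup q,\,y\sqcup q)$ gives $f(z\sqcap q)+f(y\sqcap q)\le f(z)+f(y)$. This proves (7).

Let $y^{u,a}$ minimize $G(z)$ subject to $z_u=a$. For each ordered pair $u\ne v$, take three more minimizers of $G(z)$:

- $y^0$, subject to $z_u\ne0$ and $z_v=0$;
- $y^1$, subject to $z_u=0$ and $z_v\ne0$;
- $y^2$, subject to $z_u=0$ and $z_v\notin\{0,y^1_v\}$.

Let $\tau_i$ be the sum of $f^i(y)/G(y)$ over these witnesses, counting each $y^{u,a}$ with multiplicity $k$. Then $\sum_i\tau_i\le nk^2+3n^2\le4n^2$.

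Fix $u\in X$, let $y=y^{u,x_u}$, and set $\sigma_u=f(y)$. We have $G(y)\le G(x)$. For $v\in X\setminus u$, set $\sigma_{uv}=0$ if $y$ is clean on $v$. Otherwise $y_v\notin\{0,x_v\}$, and the assignment $y\sqcap x$ shows that $G(y^0)\le2G(x)$. There are two cases.

*Case $y^0_u=x_u$.* Set $\sigma_{uv}=f(y^0)$, and associate with $v$ the operation $z\mapsto z\sqcap y^0$.

*Case $y^0_u\ne x_u$.* The assignment $x\sqcup y^0$ has label $0$ at $u$, label $x_v$ at $v$, and $G$-value at most $3G(x)$. Let $y'=y^1$ if $y^1_v\ne y_v$, and $y'=y^2$ otherwise. Then $y'_v\notin\{0,y_v\}$. Also $G(y')\le3G(x)$, since $x\sqcup y^0$ satisfies the constraints defining $y'$. Set $\sigma_{uv}=f(y')$, and associate with $v$ the operation $z\mapsto z\ominus y'$.

Start from $z=y$ and apply the operations for all $v\in C\setminus u$. Each operation only erases labels, keeps the label at $u$, and leaves $z_v=0$. By (1) or (7), it raises $f(z)$ by at most $\sigma_{uv}$. This proves the second inequality. The first holds because the $\sigma$'s come from different witnesses in the list, each of $G$-value at most $3G(x)$. ∎

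The next two lemmas compare greedy marginals defined by a single element with the marginals of an assignment drawn from $\nu$.

**Lemma 7.** *Let $B\subseteq Z$, and suppose that $\sum_{u\in X}1/\pi_{uv}\le D$ for every $v\in B$. Then $\lambda(X;B)\le DL+\sum_{u\in X}\lambda(u;X)$.*

*Proof.* Order $B$, and use subscripts $<v$ and $\le v$ for prefixes. Define the marginals

$$a_{uv}=\lambda(u;X\cup B_{\le v})-\lambda(u;X\cup B_{<v})\ge0.$$

By (5), $\lambda(X;B)\le\sum_u\lambda(u;X)+\sum_{u,v}a_{uv}$.

Fix an assignment $z$. Let $A\subseteq X$ and $B'\subseteq B$ consist of the elements where $z$ agrees with $x$. For $u\in A$ and $v\in B'$, apply (3) to $(u;X\cup B_{<v})$ and $(A;B'_{\le v})$. This is allowed because $u\in A\subseteq X$, and it gives

$$a_{uv}\le\lambda(A;B'_{\le v})-\lambda(A;B'_{<v}).$$

Let $u(v)$ maximize $\pi_{uv}a_{uv}$ over $u\in X$. Telescoping yields

$$\sum_{v\in B}a_{u(v)v}\,\mathbf 1[z\text{ agrees with }x\text{ at }u(v)\text{ and }v]\le\lambda(A;B')\le f(z).$$

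Integrating against $\nu$, we get $\sum_v\max_u\pi_{uv}a_{uv}\le L$. The hypothesis gives $\sum_ua_{uv}\le D\max_u\pi_{uv}a_{uv}$ for each $v$, so $\sum_{u,v}a_{uv}\le DL$. ∎

When the two arguments of $\lambda$ exchange roles, conflicts are paid for repeatedly.

**Lemma 8.** *Let $C\subseteq X$ and $\emptyset\ne B\subseteq E\setminus C$. Suppose that $\sum_{v\in B}1/\pi_{uv}\le D$ for every $u\in C$. Then $\lambda(C;B)\le DL+|B|\sum_{u\in C}\lambda(u;C)$.*

*Proof.* Order $C$, and define

$$a_{uv}=\lambda(C_{\le u};C\cup v)-\lambda(C_{<u};C\cup v),\qquad b_{uv}=\max\{0,\,a_{uv}-\lambda(u;C)\}.$$

By (4), $\lambda(C;B)\le\sum_{u,v}a_{uv}$. It therefore suffices to prove $\sum_{u,v}b_{uv}\le DL$.

Let $v(u)$ maximize $\pi_{uv}b_{uv}$ over $v\in B$, and fix an assignment $z$. Let $A$ consist of those $u\in C$ for which $b_{uv(u)}>0$ and $z$ agrees with $x$ at $u$ and $v(u)$. Let $B'=\{v(u):u\in A\}$. For $u\in A$, applying (3) to $(C_{<u};C\cup v(u))$ and $(A_{\le u};C\cup B')$ gives

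$$a_{uv(u)}\le\lambda(A_{\le u};C\cup B')-\lambda(A_{<u};C\cup B').$$

Summing, and using (4) and (5),

$$\sum_{u\in A}a_{uv(u)}\le\lambda(A;B')+\lambda(A;C)\le f(z)+\sum_{u\in A}\lambda(u;C).$$

Thus $\sum_{u\in A}b_{uv(u)}\le f(z)$. Integrating gives $\sum_u\max_v\pi_{uv}b_{uv}\le L$, and the hypothesis gives $\sum_{u,v}b_{uv}\le DL$. ∎

To make the repeated payment small, we apply Lemma 8 to groups with very weak internal conflicts.

**Lemma 9.** *Let $X'\subseteq X$, and suppose that $\sum_{v\ne u}1/\pi_{uv}\le D$ for every $u\in X'$. For every integer $R\ge2$,*

$$\lambda(X';E)\le4\,(n/R+2R^5)\,DL.$$

*Proof.* Draw an arc $u\to v$ within $X'$ whenever $1/\pi_{uv}>D/R^5$. All out-degrees are below $R^5$. Every subgraph of the underlying graph therefore has a vertex of degree below $2R^5$, so the graph is $2R^5$-colorable. Split the color classes into at most $n/R+2R^5$ groups of size at most $R$. By (5), it suffices to show $\lambda(C;E)\le4DL$ for each group $C$.

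If $|C|=1$, this follows from (4) and (6). Assume $|C|\ge2$. Since $C$ spans no arc, (4) and (6) give $\lambda(u;C)\le DL/R^4$ for every $u\in C$.

Let $B$ be the set of $v\in E$ such that $1/\pi_{uv}>D/R^2$ for some $u\in C\setminus v$. Then $|B|\le R^3$ and $B\cap C=\emptyset$. If $B\ne\emptyset$, Lemma 8 gives $\lambda(C;B)\le2DL$.

It remains to handle $E\setminus B$. Fix $u\in C$, and pick each assignment $z$ independently with probability $1-\exp(-\nu(z)D/R)$. Call $v\in E\setminus(B\cup u)$ *missed* if no picked assignment agrees with $x$ at both $u$ and $v$. This happens with probability $\exp(-\pi_{uv}D/R)\le e^{-R}$. By (4) and (6),

$$\lambda(u;E\setminus B)\le\sum_{z\text{ picked}}f(z)+\sum_{v\text{ missed}}L/\pi_{uv}.$$

The right side has expectation at most $DL/R+e^{-R}DL\le2DL/R$. Since $C\subseteq E\setminus B$, (5) gives $\lambda(C;E\setminus B)\le2DL$. Combine the two parts using (4). ∎

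**Proof of Theorem 2(1).** Use the scores $p_i=n^2L_i+\tau_i$, whose sum is at most $5n^2$. For $x=\mathbf 0$, take all marginals to be zero. For any other $x$, set $D=2nk^5G(x)$ and define the heavy elements

$$A=\Big\{u\in X:\sum_{v\ne u}\frac1{\pi_{uv}}>D\Big\},\qquad B=\Big\{v\in Z:\sum_{u\in X}\frac1{\pi_{uv}}>D\Big\}.$$

These sets do not depend on $i$, and (2) gives $|A|,|B|\le n/k^3$. We split $f(x)$ into three non-negative marginals.

*Step 1: $\Delta_1=\lambda(A;B)$.* By (6), $\Delta_1\le2k^2p_iG(x)$, so we take $r_1=2k^2$. Being clean on a subset of $Z$ means being zero there, so $\Delta_1$ is determined by $(A,x|_A,B)$. There are at most $(ek^4)^{n/k^3}(ek^3)^{n/k^3}$ such triples. Hence $h_1=O(n/k^2)$.

*Step 2: $\Delta_2=\lambda(A;Z)-\lambda(A;B)$.* By (4), monotonicity, and Lemmas 6 and 7,

$$\Delta_2\le\lambda(X;Z\setminus B)\le(2nk^5L_i+3\tau_i)G(x)\le3p_iG(x).$$

So $r_2=3$. This marginal is determined by the previous triple together with $Z$. Hence $h_2=O(n)$.

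*Step 3: $\Delta_3=f(x)-\lambda(A;Z)$.* Let $z$ attain $\lambda(A;Z)$, and let $z'$ attain $\lambda(X\setminus A;E)$. Then $(z\sqcup z')\sqcup z'=x$: the first join erases any wrong labels on $X\setminus A$, and the second writes the correct ones. By (1), $\Delta_3\le2\lambda(X\setminus A;E)$.

Apply Lemma 9 with $R=k^6$. The assumption $k^{36}\le n$ gives $R^5\le n/R$, so

$$\Delta_3\le24(n/R)DL_i\le(48/k)\,p_iG(x).$$

So $r_3=48/k$, and counting all assignments gives $h_3=n\ln(k+1)$.

In all three steps, $r_j(h_j+\ln(6n))=O(n)$. Lemma 5 with $\eta_j=\epsilon/6$ shows that $\alpha=O(n/\epsilon^2)$ suffices. The expected size is $O(n^3/\epsilon^2)$. ∎

The second part of Theorem 2 uses more steps and is proved in Appendix A.

## 4 The lower bound

For $z_v=0$, the *marginal* of label $a\in[k]$ at $v$ is the change in $f(z)$ when $z_v$ is set to $a$. We use the following characterization.

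**Theorem 10 (Ward and Živný [WŽ16]).** *For $k\ge2$, a function is $k$-submodular if and only if both conditions hold:*

1. *No marginal increases when another unselected element receives a label.*
2. *The marginals of any two distinct labels at the same element have a non-negative sum.*

**The switch.** Call label $1$ *low* and labels $2,\dots,k$ *high*. Let $s_u$ be $-1$, $0$ or $+1$ according to whether $z_u$ is low, zero or high. Let $T$ be a set of three elements, and let $v,v'$ be two further elements. Define

$$g(z)=1-\mathbf 1[z_v=z_{v'}=1],\qquad\ell(z)=\mathbf 1[z_v\ge2]+\mathbf 1[z_{v'}\ge2],$$

$$f_{T,vv'}(z)=\max\Big\{0,\max_{u\ne u'\in T}(s_u+s_{u'})\Big\}+\mathbf 1[\text{all of }T\text{ is high}]\,g(z)+\ell(z).$$

**Lemma 11.** *The function $f_{T,vv'}$ is non-negative and $k$-submodular, and it vanishes at $\mathbf 0$.*

*Proof.* Only $k$-submodularity needs checking. The marginals at $u\in T$ depend on the signs of the other two elements of $T$, as follows.

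| Other two signs | $0,0$ | $0,+$ | $0,-$ | $+,+$ | $+,-$ | $-,-$ |
|---|---|---|---|---|---|---|
| High label | $1$ | $1$ | $1$ | $g(z)$ | $1$ | $0$ |
| Low label | $0$ | $0$ | $0$ | $0$ | $-1$ | $0$ |

We have $g\in\{0,1\}$, and $g$ never increases when an element receives a label. Both conditions of Theorem 10 therefore hold at $u$.

At $v$, every high label has marginal $1$. The low label has marginal $-\mathbf 1[\text{all of }T\text{ is high}]\cdot\mathbf 1[z_{v'}=1]$. Both conditions hold here as well, and $v'$ is symmetric. ∎

Each switch will control a copy of the following instance.

**Lemma 12.** *Let $H$ be a $d$-regular bipartite graph with $M$ edges, where $d\le(84\epsilon)^{-2}$. For a vertex set $S$, let $\Phi(S)=\sum_{vv'\in H}(3-\mathbf 1[v,v'\in S])$. Any reweighting of these terms that preserves every $\Phi(S)$ within a factor $1\pm\epsilon$ keeps at least $M/2$ terms.*

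*Proof.* Write the weights as $1+c_{vv'}$. The error at any $S$ is at most $3\epsilon M$. Subtracting the error at $S$ from the error at $\emptyset$ gives

$$\Big|\sum_{vv'\in H:\ v,v'\in S}c_{vv'}\Big|\le6\epsilon M.$$

Give the vertices signs $\xi_v\in\{\pm1\}$. Splitting both sides of $H$ by sign writes $\sum c_{vv'}\xi_v\xi_{v'}$ as a signed sum of four such expressions. It is therefore at most $24\epsilon M$.

Choose the signs on the right side at random, and then choose those on the left optimally. Let $d_v$ be the number of dropped edges at a left vertex $v$. Dropped edges have $c_{vv'}=-1$. Khintchine's inequality, $\mathbb E|\sum_j c_j\xi_j|\ge\|c\|_2/\sqrt3$, gives

$$24\epsilon M\ge\sum_{v\text{ left}}\sqrt{d_v/3}\ge\frac1{\sqrt{3d}}\sum_{v\text{ left}}d_v.$$

So at most $42\epsilon\sqrt d\,M\le M/2$ edges are dropped. ∎

**Proof of Theorem 3.** Let $d=\lfloor(84\epsilon)^{-2}\rfloor$. The range of $\epsilon$ ensures $1\le d\le\lfloor n/4\rfloor$. Take a $d$-regular bipartite graph $H$ with $\lfloor n/4\rfloor$ elements on each side, so that $M=\Omega(n/\epsilon^2)$. Let $U$ be the set of remaining elements, so $|U|\ge n/2$.

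*The bound $\Omega(n^3/\epsilon^2)$.* Let $q=\lfloor n/6\rfloor$, and place three disjoint copies of $\mathbb Z_q$ in $U$. The $q^2$ triples $(a,b,a+b)$ pairwise share at most one element. Let $F$ be the sum of $f_{T,vv'}$ over all these triples $T$ and all edges $vv'$ of $H$.

Fix a triple $T$ and a vertex set $S$ of $H$. Assign label $2$ to $T$, label $1$ to $(U\setminus T)\cup S$, and $0$ to everything else. Every other triple has at least two low elements, and no vertex of $H$ is high, so all terms of other triples vanish. The terms of $T$ equal $3-\mathbf 1[v,v'\in S]$.

By Lemma 12, a sparsifier keeps at least $M/2$ terms of $T$. This holds for every $T$, so its size is at least $q^2M/2=\Omega(n^3/\epsilon^2)$.

*The bound $\Omega(n^2k/\epsilon^2)$.* For each $u\in U$, $a\in[k]$ and edge $vv'$, use instead the term

$$\mathbf 1[z_u=a]\,(2+g(z))+\ell(z).$$

Its marginals at $u$ are non-negative and non-increasing. At $v$, they are $1$ for high labels and $-\mathbf 1[z_u=a]\mathbf 1[z_{v'}=1]$ for the low label. The term is therefore $k$-submodular by Theorem 10.

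Assigning $a$ to $u$, $1$ to $S$ and $0$ elsewhere isolates the terms of $(u,a)$. Lemma 12 forces size at least $|U|kM/2$. The larger of the two constructions proves the theorem. ∎

**Discussion.** For $k=2$, the scores of Theorem 1 sum to $O(n^2)$, yet $\Omega(n^3)$ terms are necessary. The factor $n$ from the union bound, which can essentially be removed for submodular functions, is thus unavoidable once there are two labels.

Two questions remain. First, our bounds differ by a factor $\log k$ for $n^{1/36}<k\le\sqrt n$, and by a polynomial factor for larger $k$. We have not optimized the exponent $1/36$, but Theorem 3 shows that some restriction on $k$ is needed. Second, Theorem 2 is an existence result, since we do not know how to compute $\nu$ efficiently. For fixed $k$, Theorem 1 already attains the optimal size.

## A Missing proofs

**Proof of Theorem 2(2).** Define $\nu$ using only the patterns $(u,a,v,0)$. There are at most $n^2k$ of them, so (2) becomes

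$$\sum_{u\in X,\,v\in Z}1/\pi_{uv}\le Q,\qquad\text{where }Q=n^2k\,G(x).$$

Lemmas 7 and 8 remain valid for $B\subseteq Z$, since their proofs then use only these patterns. Lemma 6 does not involve $\nu$. Again set $p_i=n^2L_i+\tau_i$.

For each power of two $t\le k$, define

$$A_t=\Big\{u\in X:\sum_{v\in Z}\frac1{\pi_{uv}}>\frac Q{t^2}\Big\},\qquad B_t=\Big\{v\in Z:\sum_{u\in X}\frac1{\pi_{uv}}>\frac Qt\Big\}.$$

These sets grow with $t$, and satisfy $|A_t|<t^2$ and $|B_t|<t$. In particular, $A_1=B_1=\emptyset$. We claim that

$$f(x)-\lambda(A_t;B_t)\le9(k/t)\,p_iG(x).\tag{8}$$

By (4) and Lemmas 6 and 7,

$$f(x)\le\lambda(X;B_t)+\lambda(X;Z\setminus B_t)\le\lambda(X;B_t)+QL/t+3\tau_iG(x).$$

If $B_t=\emptyset$, then $\lambda(X;B_t)\le3\tau_iG(x)$ by (5) and Lemma 6, and (8) follows.

Otherwise, partition $X\setminus A_t$ into $t$ groups so that pairs within a group carry at most a $1/t$ fraction of $\sum\sigma_{uv}$. Such a partition exists because a random one achieves this in expectation. Applying (5) with second argument $X\cup B_t$, and then (4) and (5) to each part, gives

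$$\lambda(X;B_t)\le\lambda(A_t;B_t)+\sum_{\text{groups }C}\lambda(C;B_t)+\sum_{u\in X}\lambda(u;X).$$

The last sum is at most $3\tau_iG(x)$. By Lemma 8 with $D=Q/t^2$, and by Lemma 6, the middle sum is at most

$$QL/t+t\sum_u\sigma_u+\sum_{u\ne v}\sigma_{uv}\le QL/t+3\tau_iG(x).$$

The left side of (8) is therefore at most $2QL/t+9\tau_iG(x)$, which proves the claim.

Let $t^*$ be the largest power of two not exceeding $k$. For $t=2,4,\dots,t^*$, use the marginal $\lambda(A_t;B_t)-\lambda(A_{t/2};B_{t/2})$. By (8), it has $r=18k/t$. It is determined by $O(t^2)$ elements and their labels, so it has $h=O(t^2\log n)$. Give it the error budget $\eta=(\epsilon/9)\sqrt{t/k}$.

The final marginal is $f(x)-\lambda(A_{t^*};B_{t^*})$. It has $r=18$ and $h=n\ln(k+1)$, and we give it the budget $\epsilon/9$.

The budgets sum to at most $\epsilon/2$. Lemma 5 applies with

$$\alpha=O\big((k^2\log n+n\log k)/\epsilon^2\big).$$

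The function $k^2/\ln k$ is increasing for $k\ge2$, so $k^2\ln n\le2n\ln k$ whenever $k\le\sqrt n$. The expected size is at most $5n^2\alpha=O(n^3\log k/\epsilon^2)$. ∎
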